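# Degree Bias in Nonlinear Graph Neural Networks under Arbitrary Training: A Sharp Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In node classification, the errors of a graph neural network (GNN) usually fall most heavily on nodes with few neighbors. Subramonian, Kang, and Sun explained this by bounding a node's misclassification probability through the collision probability $\alpha$ of random walks started at the node. Their bound concerns linearized networks, its proof needs weights that do not depend on the node features, and it leaves the link between $\alpha$ and degree open. We address all three points. On every graph, we prove a collision probability bound for nonlinear GNNs with random walk, symmetric, or attention filters. It holds simultaneously for all weights of bounded Frobenius norm, and hence for every training rule that respects the norm bounds. Training reduces the usable margin by $O(\alpha^{1/4})$, with no dependence on width, feature dimension, number of classes, or graph size. We show that the exponent $1/4$ is optimal for the random walk filter. Finally, we prove that degree times collision probability averages to at most one on every graph, and we derive an exponential error bound that depends on the graph only through its degree sequence.

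## 1 Introduction

GNNs classify documents, products, and users from their features and links. Their accuracy is often lower on low-degree nodes, such as rarely cited papers or new users. This disparity is known as degree bias.

Subramonian, Kang, and Sun [1] analyzed it on an arbitrary fixed graph with independent random features. They showed that a node with a positive expected margin is unlikely to be misclassified if two random walks started at the node rarely end at the same place. They list nonlinear networks and a rigorous link to degree as open directions, and they suggest that the result may extend to attention.

Training raises a further issue. The proof in [1] computes means and variances with the weights held constant. In semi-supervised learning, the weights are fitted to the same feature matrix on which test nodes are evaluated, so they can be correlated with the noise around a test node.

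We therefore bound the probability that *some* network with a given expected margin misclassifies the node. We do this for the nonlinear architecture of [1], with the random walk filter (**RW**), the symmetric filter (**SYM**), and attention (**ATT**) (§4). For RW and SYM, finite second moments suffice, and bounded or Gaussian features give exponential tails. The margin lost to training is of order $\alpha^{1/4}$. This is much larger than the fluctuation $\alpha^{1/2}$ of any single network, and we show that the loss is unavoidable (§5). We then convert collision probabilities into degrees (§6).

## 2 Background and Related Work

The main result of [1, Theorems 1 and 2] concerns the linear logits $\sum_{l=0}^L P^lXW^{(l)}$, where $P$ is the random walk matrix. Let $\alpha_i^{(l)}=\sum_j (P^l)_{ij}^2$. If node $i$ has expected margin $\beta>0$ over a rival class, then it loses to that class with probability at most $1/(1+R)$, where

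$$R\ \ge\ \frac{\beta^2}{M_0(L+1)\sum_{l=0}^L\alpha_i^{(l)}}. \tag{1}$$

Here $M_0$ bounds the feature variance along the fixed weight vectors. Theorem 3 of [1] is the analogue for SYM.

Ma et al. [2] give degree-dependent guarantees for one graph convolution, and Wei et al. [3] study nonlinear propagation on contextual stochastic block models. Rubin, Loomba, and Jones [4] treat nonlinear networks on a fixed graph. They approximate the signal-to-noise ratio of a fixed network by a first-order Taylor expansion. Bounds that are uniform over networks are available for random graph models [5, 6]. We know of no earlier bound for a single node of an arbitrary graph that is uniform over nonlinear networks and governed by collision probability.

The difficulty is that hidden representations of different nodes are dependent, so ordinary symmetrization does not apply. Maurer and Pontil [7] extend symmetrization to nonlinear statistics with small second-order differences, but a ReLU applied to an average need not have this property. Our main tool is instead a coupling that makes sampled nodes independent, at a cost determined by their collisions (Lemma 2).

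Several ingredients are borrowed. The reduction of a norm-bounded layer to one neuron comes from [8, 9]. Bounding sensitivities by powers of the filter is standard [10]. Lemma 1 is a self-normalized inequality of the kind found in [11, 12]. The layerwise recursion in the proof of Theorem 6 resembles convergence arguments for GNNs on random graphs [5].

## 3 Preliminaries

Fix an undirected graph with $N$ nodes, adjacency matrix $A\in\{0,1\}^{N\times N}$, degrees $d_i\ge1$, and labels $Y_i$. Put $D=\operatorname{diag}(d_i)$ and $P=D^{-1}A$. The rows $X_j$ of the feature matrix are independent, with

$$\mathbb E\|X_j\|^2\le B^2,\qquad s_j^2:=\mathbb E\|X_j-\mathbb EX_j\|^2\le s^2 .$$

Their laws may vary from node to node. This includes the model of [1], where the law of $X_j$ depends only on $Y_j$. Vector norms are Euclidean unless indicated.

The network has $H^{(0)}=X$ and

$$Z^{(l)}=H^{(l-1)}W_1^{(l)}+P^{(l)}H^{(l-1)}W_2^{(l)}+XW_3^{(l)},\qquad H^{(l)}=\sigma(Z^{(l)}).$$

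Its logits are $Z=Z^{(L)}$. The entrywise activation $\sigma$ is 1-Lipschitz and positively homogeneous, for example ReLU, leaky ReLU, or the identity. Let $\Theta$ contain all parameter settings, of all hidden widths, with $\|W_u^{(l)}\|_F\le M_u^{(l)}$ for $u=1,2,3$. Define

$$q_0=1,\qquad q_l(t)=\big(M_1^{(l)}+M_2^{(l)}t\big)q_{l-1}(t)+M_3^{(l)},\qquad \Lambda_l=q_l(1).$$

We assume $\Lambda_l>0$ and write

$$\Lambda=\Lambda_L,\qquad Q=q_L(P)/\Lambda=\sum_{l=0}^L\omega_lP^l .$$

The coefficients $\omega_l$ are nonnegative and sum to one.

For a node $i$ with $Y_i=c$, the normalized expected margin of a fixed $\theta\in\Theta$ is

$$\Gamma_i(\theta)=\frac1{\sqrt2\,\Lambda}\min_{c'\ne c}\mathbb E\big[Z_{i,c}(\theta,X)-Z_{i,c'}(\theta,X)\big].$$

For $\gamma>0$, we study the event

$$\mathrm{Err}_i(\gamma)=\Big\{\exists\,\theta\in\Theta:\ \Gamma_i(\theta)\ge\gamma\ \text{ and }\ \max_{c'\ne c}Z_{i,c'}(\theta,X)\ge Z_{i,c}(\theta,X)\Big\}.$$

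If any training rule returns weights $\hat\theta\in\Theta$ with $\Gamma_i(\hat\theta)\ge\gamma$ that misclassify $i$, then this event occurs. The rule may inspect every feature and label.

Aggregation cannot average away the noise in a node's own feature. To separate this noise, let $\mathrm{Err}^\circ_i(\gamma)$ be the same event with the expectation in $\Gamma_i$ taken conditionally on $X_i$. Conditioning replaces the law of $X_i$ by a point mass. Thus, whenever $\|X_i\|\le B$, all our bounds apply to $\mathrm{Err}_i^\circ$ with $s_i=0$.

Proofs are in Appendix A.

## 4 Test-Time Degree Bias

We begin with a statement that does not depend on the filter. Let

$$\Delta_i=\Lambda^{-1}\sup_{\theta\in\Theta}\|Z_i(\theta,X)-\mathbb EZ_i(\theta,X)\|.$$

**Theorem 1.** *Suppose that $\mathbb E\Delta_i\le\tau$, and that for all $\theta\in\Theta$ and all $x,x'$ in the support of $X$,*

$$\|Z_i(\theta,x)-Z_i(\theta,x')\|\le\Lambda\sum_j\kappa_j\|x_j-x_j'\|.$$

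*If $\sum_j\kappa_j^2s_j^2>0$, then*

$$\mathbb P(\mathrm{Err}_i(\gamma))\le\frac1{1+R},\qquad R=\frac{(\gamma-\tau)_+^2}{\sum_j\kappa_j^2s_j^2}. \tag{2}$$

*If, in addition, every $X_j$ is supported in a ball of radius $\bar s_j$, or every $X_j$ is Gaussian with covariance at most $\bar s_j^2I$, then*

$$\mathbb P(\mathrm{Err}_i(\gamma))\le\exp\Big(-\frac{(\gamma-\tau)_+^2}{2\sum_j\kappa_j^2\bar s_j^2}\Big). \tag{3}$$

If $\sum_j\kappa_j^2s_j^2=0$, the logits at $i$ are deterministic and the probability is zero. Theorem 1 applies standard tail bounds to a supremum, following the use of Cantelli's inequality in [1]. The main work is to bound $\tau$.

### 4.1 Random Walk Graph Filter

Take $P^{(l)}=P$, and put $v_i=\sum_jQ_{ij}^2s_j^2$. By convexity,

$$v_i\le s^2\sum_{l=0}^L\omega_l\,\alpha_i^{(l)},$$

and the term $l=0$ can be omitted when $s_i=0$. The following is our main result.

**Theorem 2.** *For RW on any graph, Theorem 1 applies with $\kappa_j=Q_{ij}$ and $\tau=300^L(B^2v_i)^{1/4}$. In particular,*

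$$\mathbb P(\mathrm{Err}_i(\gamma))\le\frac1{1+R},\qquad R=\frac{\big(\gamma-300^L(B^2v_i)^{1/4}\big)_+^2}{v_i}.$$

As in (1), $R$ is a squared margin divided by a sum of collision probabilities. The bound now covers nonlinear networks, all rival classes, and all weights at once. Since the weight directions are no longer fixed, the norm bounds and feature variances take the place of $M_0$.

For fixed $L$, $B$, and $\gamma$, we have $R=(1-o(1))\gamma^2/v_i$ as $v_i\to0$. To leading order, this is the value obtained without any margin loss. For bounded or Gaussian features, (3) makes the error exponentially small in the inverse collision probability, whereas (1) decays polynomially.

### 4.2 Symmetric Graph Filter

Take $P^{(l)}=D^{-1/2}AD^{-1/2}$. As observed in [1], the logits at $i$ then carry a factor $\sqrt{d_i}$, and the relevant collision probability is $\tilde\alpha_i^{(l)}=\sum_j(P^l)_{ij}^2/d_j$. Put

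$$\tilde v_i=\sum_j\frac{Q_{ij}^2s_j^2}{d_j},\qquad \tilde b_i=B^2\sum_j\frac{Q_{ij}}{d_j}\le B^2.$$

**Theorem 3.** *For SYM on any graph, Theorem 1 applies with $\kappa_j=Q_{ij}\sqrt{d_i/d_j}$ and $\tau=300^L\sqrt{d_i}\,(\tilde b_i\tilde v_i)^{1/4}$. In particular,*

$$\mathbb P\big(\mathrm{Err}_i(\gamma\sqrt{d_i})\big)\le\frac1{1+R},\qquad R=\frac{\big(\gamma-300^L(\tilde b_i\tilde v_i)^{1/4}\big)_+^2}{\tilde v_i}.$$

*Moreover, $\tilde v_i\le s^2\sum_l\omega_l\tilde\alpha_i^{(l)}\le s^2/d_i$.*

Here $\gamma$ plays the role of the degree-discounted prediction homogeneity of [1]. When it is held fixed, $R$ eventually grows at least linearly in the node's own degree.

### 4.3 Attention Graph Filter

Take the single-head filter of [13], whose rows sum to one:

$$P^{(l)}_{kj}\propto A_{kj}\exp\big(\mathrm{LeakyReLU}(H_k^{(l-1)}\mu_l+H_j^{(l-1)}\mu_l')\big).$$

The vectors $\mu_l,\mu_l'$ are part of $\theta$ and have norm at most $U$.

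**Theorem 4.** *Suppose $\|X_j\|\le B$ for all $j$. For ATT on any graph, there is a convex combination $Q'$ of $I,P,\dots,P^L$ such that Theorem 1 applies with*

$$\kappa_j=K_{\rm att}Q'_{ij},\qquad \tau=K_{\rm att}\Big(\sum_j(Q'_{ij})^2s_j^2\Big)^{1/4}.$$

*The constant $K_{\rm att}$ depends only on $L$, $B$, $U$, and the bounds $M_u^{(l)}$.*

By convexity, the sum is at most $s^2\sum_l\alpha_i^{(l)}$, again without the term $l=0$ when $s_i=0$. The collision probability of the ordinary random walk thus controls attention networks too, although their filters depend on the features.

## 5 The Cost of Training

A single RW network fluctuates at scale at most $\sqrt{v_i}$, so one might expect Theorem 2 to hold with $\tau$ of this order. It does not.

**Theorem 5.** *In each case below, there are a constant $c_0>0$ and a sequence of ReLU RW instances, with class-conditional features, $B=\sqrt2$, and $\Lambda=1$, such that*

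$$v_i\to0,\qquad \sum_{l=1}^L\alpha_i^{(l)}=O(v_i),\qquad \mathbb P\big(\mathrm{Err}_i(c_0v_i^{\eta})\big)\to1 .$$

*(a) $L=2$ and $\eta=1/4$, with a growing number of classes.*

*(b) For any fixed $n\ge1$: $L=3$ and $\eta=\frac14+\frac1{n+4}$, with $n+2$ classes and $n+2$ feature coordinates.*

By (a), the margin loss in Theorem 2 is optimal up to a constant factor. By (b), no universal exponent above $1/4$ is possible, even if the constant may depend on the number of classes and the feature dimension.

In both cases, (2) with $\tau=0$ would predict an error probability tending to zero, while the true probability tends to one. The fixed-weight argument therefore cannot simply be reused for trained nonlinear networks.

## 6 From Collision Probability to Degree

Appendix K of [1] asks for a rigorous connection between collision probability and degree. For RW, a node's own degree is not enough.

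To see this, take the complete bipartite graph with $k\ge6$ hubs of degree $d\ge k$. Every hub has $\alpha_i^{(2)}=1/k$. Give all nodes class $c$ and scalar features equal to $1$ with probability $3/4$ and $-1$ otherwise. Consider the two-layer linear network with $\Lambda=1$, $Z_{\cdot,c}=P^2X$, and all other logits zero. Its conditional margin at a hub is at least $(k-3)/(2\sqrt2k)\ge1/6$. It misclassifies every hub when all hub features equal $-1$. Hence $\mathbb P(\mathrm{Err}_i^\circ(1/6))\ge4^{-k}$, however large $d$ is.

The appropriate quantity is the harmonic mean of the degrees visited by a short walk:

$$\frac1{h_i}=\frac1L\sum_{l=0}^{L-1}\sum_k\frac{(P^l)_{ik}}{d_k}.$$

**Theorem 6.** *The following hold on every graph.*

*(a) We have $\sum_{l=1}^L\alpha_i^{(l)}\le L/h_i$. For every $l\ge1$,*

$$\frac1N\sum_id_i\,\alpha_i^{(l)}\le1,$$

*with equality for $l=1$.*

*(b) Suppose $\|X_j\|\le B$ for all $j$. For RW, with $\rho=\big(\gamma/(8L\cdot900^LB)\big)^2$,*

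$$\mathbb P(\mathrm{Err}_i^\circ(\gamma))\le2e^{-\rho h_i},\qquad \sum_id_i\,\mathbb P(\mathrm{Err}_i^\circ(\gamma))\le\frac2\rho\sum_ke^{-\rho d_k/2}. \tag{4}$$

*For ATT, (4) holds with some $\rho>0$ depending only on $\gamma$, $L$, $B$, $U$, and the bounds $M_u^{(l)}$.*

Thus, under any training rule, the expected number of misclassified nodes with conditional margin at least $\gamma$ and degree at least $d$ is at most

$$\frac{2}{\rho d}\sum_ke^{-\rho d_k/2}.$$

Low-degree nodes contribute the largest terms. The bound suggests that adding edges at these nodes, as recommended in [1], can protect other nodes as well, provided that margins are preserved.

In the bipartite example, the degree-weighted error in (4) is at least $kd\,4^{-k}$, and our upper bound is at most $(4d/\rho)e^{-\rho k/2}$. The exponential dependence on the low degree $k$ is therefore of the right order.

## 7 Conclusion

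Collision probability continues to control node-level error when GNNs are nonlinear, use attention, and are fitted to the features on which they are tested. Arbitrary training costs a margin of order $\alpha^{1/4}$, and for RW this order is exact in the worst case. Individual hubs can remain unreliable, but the degree sequence limits how many such hubs there can be. Appendix B discusses limitations.

## Appendix A: Proofs

### A.1 Theorem 1

**Lemma 1.** *Let $F_1,\dots,F_m$ each satisfy $|F(x)-F(x')|\le\sum_j\kappa_j\|x_j-x_j'\|$. Let $X$ have independent square-integrable rows with total variances $s_j^2$, and put $v=\sum_j\kappa_j^2s_j^2$. Then $\operatorname{Var}F_a(X)\le v$ and*

$$\mathbb E\max_a\big(F_a(X)-\mathbb EF_a(X)\big)\le2\sqrt{v\log m}.$$

*Proof.* Let $X'$ be an independent copy of $X$, and let $\mathbb E'$ integrate over $X'$. The $j$-th Doob martingale increment of $F_a$ has the form $\mathbb E'[g(X_j)-g(X_j')]$, where $g$ depends on the earlier rows and is $\kappa_j$-Lipschitz. Its conditional variance is at most $\frac12\kappa_j^2\mathbb E\|X_j-X_j'\|^2=\kappa_j^2s_j^2$. This proves the variance bound.

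Given the earlier rows, exchanging $X_j$ with $X_j'$ and using $\cosh y\le e^{y^2/2}$ gives

$$\mathbb E\exp\Big(t\big(g(X_j)-g(X_j')\big)-\tfrac12t^2\kappa_j^2\|X_j-X_j'\|^2\Big)\le1 .$$

Apply Jensen's inequality over $X_j'$ and iterate over $j$. We obtain

$$\mathbb E\exp\big(t(F_a-\mathbb EF_a)-t^2V\big)\le1,\qquad V=\tfrac12\sum_j\kappa_j^2\,\mathbb E'\|X_j-X_j'\|^2 .$$

The variable $V$ is the same for all $a$ and has mean $v$. Summing over $a$ and applying Jensen's inequality again gives $t\,\mathbb E\max_a(F_a-\mathbb EF_a)-t^2v\le\log m$. Optimize over $t>0$. ∎

*Proof of Theorem 1.* On $\mathrm{Err}_i(\gamma)$, some $\theta$ and $c'$ satisfy $\langle\mathbb EZ_i-Z_i,e_c-e_{c'}\rangle\ge\sqrt2\Lambda\gamma$. Hence $\Delta_i\ge\gamma$, and so $\Delta_i-\mathbb E\Delta_i\ge\gamma-\tau$.

As a function of $X$, the supremum $\Delta_i$ satisfies the Lipschitz condition of Lemma 1. Cantelli's inequality now gives (2). For bounded features, (3) is McDiarmid's inequality with differences $2\kappa_j\bar s_j$. For Gaussian features, $\Delta_i$ is a $(\sum_j\kappa_j^2\bar s_j^2)^{1/2}$-Lipschitz function of a standard Gaussian vector, and (3) is the Gaussian concentration inequality. ∎

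### A.2 Lemma 2

Let $\mathcal K$ and $\mathcal J$ be finite sets. A *class* is a family $\mathcal F$ of real functions $f(k,x)$, where $k\in\mathcal K$ and $x=(x_j)_{j\in\mathcal J}$ is an array of feature vectors. We require $0\in\mathcal F$. A class comes with a row-stochastic *kernel* $Q\in\mathbb R^{\mathcal K\times\mathcal J}$, which is arbitrary in this subsection.

The *$r$-fold copy* of $\mathcal F$ is the class on $([r]\times\mathcal K,[r]\times\mathcal J)$ consisting of the functions

$$((a,k),(x^1,\dots,x^r))\mapsto f(k,x^a),\qquad f\in\mathcal F.$$

Its kernel is block diagonal, with $r$ blocks equal to $Q$.

For $K\ge1$, call a class *$K$-regular* if the following three conditions hold.

**(R1)** Every $f\in\mathcal F$ satisfies $f(k,0)=0$ and $|f(k,x)-f(k,x')|\le\sum_jQ_{kj}\|x_j-x_j'\|$.

**(R2)** For all $n$, all $k_1,\dots,k_n$, all arrays $x^1,\dots,x^n$, and independent uniform signs $\epsilon_a$,

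$$\mathbb E\sup_f\Big|\sum_a\epsilon_af(k_a,x^a)\Big|\le K\Big(\sum_{a,j}Q_{k_aj}\|x_j^a\|^2\Big)^{1/2}.$$

**(R3)** For the class and each of its copies, every array $X$ with independent square-integrable rows, and every vector $p$ with $\|p\|_1\le1$,

$$\mathbb E\sup_f\Big|\sum_kp_k\big(f(k,X)-\mathbb Ef(k,X)\big)\Big|\le K(bv)^{1/4}.$$

Here $\pi_j=\sum_k|p_k|Q_{kj}$, $b=\sum_j\pi_j\mathbb E\|X_j\|^2$, and $v=\sum_j\pi_j^2s_j^2$, where $s_j^2$ is the total variance of $X_j$.

Note that $v\le b$, and that copies of a $K$-regular class are $K$-regular. By (R1), the suprema below are continuous in the features and hence measurable. If the pairs $(k_a,X^a)$ are independent, ordinary symmetrization and (R2) give

$$\mathbb E\sup_f\Big|\frac1n\sum_{a=1}^n\big(f(k_a,X^a)-\mathbb Ef(k_a,X^a)\big)\Big|\le\frac{2K}n\Big(\mathbb E\sum_{a,j}Q_{k_aj}\|X_j^a\|^2\Big)^{1/2}. \tag{5}$$

**Lemma 2.**

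*(a) The class $\mathcal F_0=\{(k,x)\mapsto\langle w,x_k\rangle:\|w\|\le1\}$, with kernel $I$, is 1-regular.*

*(b) If $\mathcal F$ is $K$-regular with kernel $Q$, so is its absolutely convex hull. For row-stochastic $T$, the functions $(Tf)(k',x)=\sum_kT_{k'k}f(k,x)$ form a $K$-regular class with kernel $TQ$.*

*(c) Let $\mathcal G_1,\mathcal G_2,\mathcal G_3$ be $K$-regular on the same index sets, with kernels $Q_1,Q_2,Q_3$. Let $\lambda$ be a probability vector, and let $\phi:\mathbb R^3\to\mathbb R$ satisfy $\phi(0)=0$ and $|\phi(y)-\phi(y')|\le\sum_u\lambda_u|y_u-y_u'|$. Then*

$$\mathcal G=\{\phi(f_1,f_2,f_3):f_u\in\mathcal G_u\}$$

*is $170K$-regular with kernel $Q=\sum_u\lambda_uQ_u$.*

*Proof.* All these constructions commute with taking copies. It therefore suffices to verify the inequality in (R3) for the class itself.

(a) Condition (R1) is clear. The suprema in (R2) and (R3) are norms of sums of independent centered vectors. Computing second moments gives (R2), and gives the bound $\sqrt v\le(bv)^{1/4}$ in (R3).

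(b) Taking the absolutely convex hull preserves (R1) and changes neither supremum. For $T\mathcal F$, (R1) is immediate. For (R2), draw each $k_a$ independently from row $k_a'$ of $T$, move this expectation outside the supremum, and use concavity of the square root. For (R3), use the vector $T^\top p$ and the entrywise inequality $|T^\top p|\le T^\top|p|$.

(c) Condition (R1) is immediate. The vector contraction inequality [14] states that, for a bounded set $S\subset(\mathbb R^3)^n$ and an $\ell$-Lipschitz function $\psi$ on Euclidean $\mathbb R^3$,

$$\mathbb E\sup_{y\in S}\sum_a\epsilon_a\psi(y_a)\le\sqrt2\,\ell\ \mathbb E\sup_{y\in S}\sum_{a,u}\epsilon_{au}y_{au},$$

where all signs are independent and uniform. In the variables $\lambda_uf_u$, the function $\phi$ is $\sqrt3$-Lipschitz. Since $0\in\mathcal G$, inserting an absolute value costs a factor of at most 2. Applying (R2) to each $\mathcal G_u$ and using concavity, we obtain (R2) for $\mathcal G$ with constant $2\sqrt6K\le5K$.

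It remains to prove (R3). We prove it with constant $81K$ when $p$ is a probability vector. Rescaling extends this to nonnegative $p$ of mass at most one, because the two sides are homogeneous in $p$ of degrees $1$ and $3/4$. Splitting a general $p$ into its positive and negative parts then gives $162K\le170K$.

If $v=0$, the deviation vanishes by (R1). Otherwise, put $\delta=(bv)^{1/4}$ and choose a power of two $n$ with $\sqrt{b/v}\le n<2\sqrt{b/v}$. Then

$$b/n\le\delta^2,\qquad nv\le2\delta^2 .$$

*Step 1: sampling.* Draw $k_1,\dots,k_n$ independently from $p$, independently of $X$. Applying (5) conditionally on $X$, and then Jensen's inequality, gives

$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_kp_kg(k,X)-\frac1n\sum_ag(k_a,X)\Big|\le10K\delta. \tag{6}$$

*Step 2: making the samples independent.* Halve $[n]$ repeatedly, so that level $t$ consists of $2^t$ blocks. For a block $I$, write $I^+$ for its parent and $I'$ for its sibling, and set

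$$w_{I,j}=\frac1n\sum_{a\in I}Q_{k_aj}.$$

We attach an array $X^I$ to each block, starting from $X^{[n]}=X$. When a block splits, the child with the larger value of $w_{\cdot,j}$ inherits row $j$ of the parent's array. Ties go to the left child. The other child receives a fresh independent copy of $X_j$.

Let $J_I$ be the set of rows that $I$ does not inherit. Sibling blocks contain disjoint sets of samples, so at level $t$,

$$\mathbb E\big[w_{I,j}^2\mathbf 1\{j\in J_I\}\big]\le\mathbb E[w_{I,j}w_{I',j}]=4^{-t}\pi_j^2. \tag{7}$$

This is where the collision probability enters.

Each row is inherited by exactly one child. By induction, conditionally on $k_1,\dots,k_n$, the arrays at any one level are independent copies of $X$. Hence the pairs $(k_a,X^{\{a\}})$ are i.i.d., with $k_a$ independent of $X^{\{a\}}$. By (5),

$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_ag(k_a,X^{\{a\}})-\sum_kp_k\mathbb Eg(k,X)\Big|\le10K\delta. \tag{8}$$

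*Step 3: the cost of one level.* Fix a level $t\ge1$ and an index $u$ with $\lambda_u>0$. Let $\mathcal I$ be either all the left children or all the right children at level $t$. These $2^{t-1}$ blocks have distinct parents and contain $n/2$ samples. Define

$$S=\lambda_u\sup_{f\in\mathcal G_u}\frac1n\sum_{I\in\mathcal I}\sum_{a\in I}\big|f(k_a,X^{I^+})-f(k_a,X^I)\big|.$$

Then $S=\max_\epsilon S_\epsilon$, where the maximum is over $2^{n/2}$ sign vectors and

$$S_\epsilon=\lambda_u\sup_{f\in\mathcal G_u}\Big|\frac1n\sum_{I\in\mathcal I}\sum_{a\in I}\epsilon_a\big(f(k_a,X^{I^+})-f(k_a,X^I)\big)\Big|.$$

Let $\mathbb E_*$ denote expectation conditional on $k_1,\dots,k_n$ and on the inherited rows $X_j^I$, for $I\in\mathcal I$ and $j\notin J_I$. Under this conditioning, all rows of the $2^t$ arrays $X^{I^+},X^I$ are independent. Rows indexed by $J_I$ have their original laws, and the others are constant. The arrays $X^{I^+}$ and $X^I$ have the same conditional law, so the sum inside $S_\epsilon$ is centered. Put

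$$b_*=2\sum_{I\in\mathcal I}\sum_jw_{I,j}\,\mathbb E_*\|X_j^I\|^2,\qquad v_*=2\sum_{I\in\mathcal I}\sum_{j\in J_I}w_{I,j}^2s_j^2 .$$

Since $\mathbb Ew_{I,j}=2^{-t}\pi_j$, we have $\mathbb Eb_*=b$. By (7), $\mathbb Ev_*\le2^{-t}v$.

Apply (R3) conditionally to the $2^t$-fold copy of $\mathcal G_u$. The coefficients $\pm\epsilon_a/n$ have total absolute value one. Since $\lambda_uQ_u\le Q$ entrywise, the weight they induce on row $j$ of $X^{I^+}$, or of $X^I$, is at most $w_{I,j}/\lambda_u$. Therefore

$$\mathbb E_*S_\epsilon\le\lambda_uK(b_*v_*/\lambda_u^3)^{1/4}\le K(b_*v_*)^{1/4}.$$

By (R1), each $S_\epsilon$ is $w_{I,j}$-Lipschitz in each of these two rows. Lemma 1 gives

$$\mathbb E_*S\le K(b_*v_*)^{1/4}+\sqrt{2nv_*\log2}.$$

The right side is jointly concave in $(b_*,v_*)$, so

$$\mathbb ES\le\big(K2^{-t/4}+2\cdot2^{-t/2}\big)\delta .$$

*Step 4: summing the levels.* Telescope $g(k_a,X)-g(k_a,X^{\{a\}})$ along the blocks containing $a$, and use the Lipschitz condition on $\phi$. Each level contributes at most six terms of the form $S$, from three values of $u$ and two choices of $\mathcal I$. Hence

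$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_a\big(g(k_a,X)-g(k_a,X^{\{a\}})\big)\Big|\le6\delta\sum_{t\ge1}\big(K2^{-t/4}+2\cdot2^{-t/2}\big)\le61K\delta .$$

Adding (6) and (8) gives $81K\delta$, as required. ∎

### A.3 Theorem 2

From now on we set $H^{(L)}=Z$, that is, we take the last activation to be the identity.

For two inputs $x,x'$, let $\delta_k^{(l)}=\|H_k^{(l)}(x)-H_k^{(l)}(x')\|$. Entrywise,

$$\delta^{(l)}\le\big(M_1^{(l)}I+M_2^{(l)}P\big)\delta^{(l-1)}+M_3^{(l)}\delta^{(0)}.$$

Thus $\delta^{(L)}\le q_L(P)\delta^{(0)}$, which gives $\kappa_j=Q_{ij}$.

For $l\ge1$, let $\lambda=(M_1^{(l)}\Lambda_{l-1},M_2^{(l)}\Lambda_{l-1},M_3^{(l)})/\Lambda_l$. Let $\mathcal F_l$ be the absolutely convex hull of the functions

$$\sigma(\lambda_1f_1+\lambda_2Pf_2+\lambda_3f_3),\qquad f_1,f_2\in\mathcal F_{l-1},\quad f_3\in\mathcal F_0. \tag{9}$$

By Lemma 2, $\mathcal F_l$ is $170^l$-regular with kernel $q_l(P)/\Lambda_l$.

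We claim that $(k,x)\mapsto H_k^{(l)}w$ belongs to $3^{l/2}\Lambda_l\mathcal F_l$ for every $\theta\in\Theta$ and $\|w\|\le1$. This is clear for $l=0$. For neuron $t$ of layer $l$, set

$$r_t=\max_u\ \big\|(W_u^{(l)})_{\cdot,t}\big\|\big/M_u^{(l)},$$

with $0/0=0$. The Frobenius bounds give $\sum_tr_t^2\le3$. By the induction hypothesis and positive homogeneity, neuron $t$ equals $r_t3^{(l-1)/2}\Lambda_l$ times a function of the form (9). Since $\sum_t|w_t|r_t\le\sqrt3$, the claim follows.

Consequently,

$$\Delta_i\le3^{L/2}\sup_{f\in\mathcal F_L}|f(i,X)-\mathbb Ef(i,X)|. \tag{10}$$

Apply (R3) with $p=e_i$, for which $b\le B^2$ and $v=v_i$. Since $170\sqrt3<300$, we get $\mathbb E\Delta_i\le300^L(B^2v_i)^{1/4}$. ∎

### A.4 Theorem 3

The symmetric filter equals $D^{1/2}PD^{-1/2}$. By positive homogeneity and induction over layers,

$$Z^{\rm SYM}(\theta,X)=D^{1/2}Z^{\rm RW}(\theta,D^{-1/2}X).$$

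Apply the proof of Theorem 2 to the rows $X_j/\sqrt{d_j}$. In its last step, $b\le\tilde b_i$ and $v=\tilde v_i$. This gives the stated $\kappa_j$ and $\tau$.

Convexity gives $\tilde v_i\le s^2\sum_l\omega_l\tilde\alpha_i^{(l)}$. Reversibility gives $(P^l)_{ij}/d_j=(P^l)_{ji}/d_i$, so $\tilde\alpha_i^{(l)}=(P^{2l})_{ii}/d_i\le1/d_i$. ∎

### A.5 Theorem 4

All constants in this proof depend only on $L$, $B$, $U$, and the bounds $M_u^{(l)}$. Call a family of functions *tame* if, on arrays with all $\|x_j\|\le B$, it agrees with a subfamily of $K\mathcal F$, for a constant $K$ and a $K$-regular class $\mathcal F$. By (R1), tame families are uniformly bounded on such arrays.

By Lemma 2(b), tameness is preserved by stochastic matrices and absolutely convex hulls. It is also preserved by a map of at most three arguments that vanishes at zero and is Lipschitz on a box containing zero and all values that occur, provided that the Lipschitz constant is a constant in the above sense. Indeed, we may precompose the map with projection onto the box, rescale, and apply Lemma 2(c). The new kernel is a convex combination of the old ones.

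We show by induction that $\{H_k^{(l)}w:\theta\in\Theta,\ \|w\|\le1\}$ is tame, with a kernel that is a convex combination of $I,\dots,P^l$. The case $l=0$ is Lemma 2(a). Let $H=H^{(l-1)}$ have kernel $\bar Q$. Attention matrices are row-stochastic, so $\|H_k\|\le\Lambda_{l-1}B$.

Transfer functions from nodes to directed edges $(k,j)$ by the stochastic matrices that select $k$ or $j$. Put

$$a_{kj}=\exp\big(\mathrm{LeakyReLU}(H_k\mu_l+H_j\mu_l')\big).$$

The families $a_{kj}H_jw$ and $a_{kj}-1$ are tame on edges. Averaging over the $d_k$ edges leaving $k$ gives tame families $F(k)$ and $G(k)$, respectively. Their kernels are convex combinations of $\bar Q$ and $P\bar Q$. Now

$$(P^{(l)}Hw)_k=\frac{F(k)}{1+G(k)},\qquad 1+G(k)\ge e^{-2U\Lambda_{l-1}B},$$

so this family is tame too.

With $r_t$ as in §A.3, neuron $t$ is $r_t$ times $\sigma$ applied to a sum of three functions from fixed tame families. Hence $H_k^{(l)}w$ is $\sqrt3$ times an absolutely convex combination of functions from one tame family. This completes the induction.

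For $l=L$, (R1) gives the stated $\kappa_j$, and (R3) with $p=e_i$ gives the stated $\tau$. ∎

### A.6 Theorem 5

*The graph.* Fix integers $d\ge m$. There are $m$ groups, each with $d$ middle nodes and $d$ outer nodes. Within a group, every middle node is adjacent to every outer node. The test node $i$ is adjacent to all middle nodes.

Node $i$ and the middle nodes have class $c$ and feature zero. Each outer node $j$ has a class other than $c$ and feature $X_j=e_{Y_j}+\xi_je_*$. Here the $\xi_j$ are independent uniform signs, and $e_*$ is an additional coordinate vector.

Both constructions below have $q_L(t)=t^2$. Therefore

$$v_i=\frac{d}{m(d+1)^2}\in\Big[\frac1{4md},\frac1{md}\Big].$$

Also $\alpha_i^{(1)}=\alpha_i^{(3)}=1/(md)$ and $\alpha_i^{(2)}=v_i+(d+1)^{-2}\le2/(md)$.

Let $y_k$ be the vector of class frequencies among the outer nodes of group $k$. Let $T_k=d^{-1/2}\sum_j\xi_j$, where the sum runs over those nodes. The $T_k$ are independent and symmetric, with $\mathbb ET_k^2=1$ and $\mathbb ET_k^4\le3$. By Chebyshev's inequality, the event

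$$\mathcal E=\Big\{\sum_kT_k^2\le2m\Big\}$$

has probability at least $1-2/m$.

*The trained network.* Fix $X\in\mathcal E$. On another input $X'$, with corresponding sums $T_k'$, a middle node of group $k$ aggregates the vector

$$z=\tfrac d{d+1}\big(y_k+T_k'e_*/\sqrt d\big).$$

Write $z_*$ for its $e_*$ coordinate and $\Sigma(z)$ for the sum of its class coordinates. Suppose that $g$ is a positively homogeneous function of the class coordinates with $g(y_k)=T_k/\sqrt d$ for all $k$. Let the last hidden layer compute

$$(z_*-g(z))_+,\qquad (g(z)-z_*)_+,\qquad \big(\Sigma(z)/\sqrt d\big)_+ .$$

Let the output layer average over neighbors, with weights $(1,1,-\frac14)$ for class $c$ and zero for all other classes.

We show below that this network can be realized with Frobenius norms bounded by a deterministic constant. Divide each matrix by that constant. Set the norm bounds to one for the matrices used and to zero for the others. Then $\Lambda=1$, and the resulting weights $\hat\theta$ satisfy

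$$Z_{i,c}(\hat\theta,X')=\frac{c_1\sqrt d}{d+1}\Big(\frac1m\sum_k|T_k'-T_k|-\frac14\Big)$$

for a constant $c_1>0$. At $X'=X$ this is negative, so $i$ is misclassified.

For every fixed $t$, symmetry and Hölder's inequality give

$$\mathbb E|T_k'-t|\ge\mathbb E|T_k'|\ge\frac{(\mathbb ET_k^2)^{3/2}}{(\mathbb ET_k^4)^{1/2}}\ge\frac1{\sqrt3}.$$

Thus $\Gamma_i(\hat\theta)\ge c_2/\sqrt d$ for a constant $c_2>0$, and

$$\mathbb P\big(\mathrm{Err}_i(c_2/\sqrt d)\big)\ge1-2/m. \tag{11}$$

*Case (a).* Take $d=m$, and give the outer nodes of group $k$ their own class $k$. The linear function $g(z)=\sum_kT_kz_k/\sqrt m$ has norm at most $\sqrt2$. One hidden layer therefore suffices, and both layers use only $W_2$. Since $v_i^{1/4}\le d^{-1/2}$, letting $m\to\infty$ in (11) proves (a).

*Case (b).* Constants may now depend on $n$. Index the groups by $k\in\{0,\dots,r-1\}^n$, so that $m=r^n$, and take $d=nr^{n+8}$. The outer classes are $0,\dots,n$. In group $k$, give class $a\ge1$ frequency $k_a/(nr)$, and assign the remaining outer nodes to class $0$.

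Discrete Fourier inversion, Parseval's identity, and the Cauchy–Schwarz inequality give

$$T_k=\sum_{\nu\in\{0,\dots,r-1\}^n}a_\nu\cos\big(2\pi\langle\nu,k\rangle/r+\varphi_\nu\big),\qquad \sum_\nu|a_\nu|\le\sqrt{2m}.$$

The number $\langle\nu,k\rangle$ is an integer in $[0,nr^2]$. On these integers, each cosine is a linear combination of the functions $(\langle\nu,k\rangle-t)_+$, for $t=-1,\dots,nr^2-1$. The coefficients are second differences of its values, extended by zero to negative integers, so they are at most 4 in absolute value.

Furthermore, $\langle\nu,k\rangle-t=\langle w,y_k\rangle$, where $w_0=-t$ and $w_a=nr\nu_a-t$ for $a\ge1$. This vector has norm $O(r^2)$. We obtain a function $g(z)=\sum_\ell\beta_\ell\langle w_\ell,z\rangle_+$ with $g(y_k)=T_k/\sqrt d$ and

$$\sum_\ell|\beta_\ell|\,\|w_\ell\|=O\big(r^4\sqrt{m/d}\big)=O(1).$$

Discard zero terms and rescale the others so that $|\beta_\ell|=\|w_\ell\|$. Then $\sum_\ell\beta_\ell^2=\sum_\ell\|w_\ell\|^2=O(1)$.

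The first layer uses $W_2$ to compute these neurons, together with $(\pm z_*)_+$ and $\Sigma(z)_+$. The second uses $W_1$ to form the three required neurons. The third uses $W_2$ to average them. All Frobenius norms are $O(1)$, and $q_3(t)=t^2$. Finally,

$$v_i^\eta\le r^{-(2n+8)\eta}=r^{-(n+8)/2}=\sqrt{n/d}.$$

Letting $r\to\infty$ in (11) proves (b). ∎

### A.7 Theorem 6

(a) Row $i$ of $P^l$ is the average of the rows of $P$ with weights $(P^{l-1})_{ik}$. Row $k$ of $P$ has squared norm $1/d_k$. By convexity,

$$\alpha_i^{(l)}\le\sum_k(P^{l-1})_{ik}/d_k,$$

with equality for $l=1$. Summing over $l$ gives the first claim. The identity $\sum_id_i(P^{l-1})_{ik}=d_k$ gives the second.

(b) Condition on $X_i$, and put $K=170^L$. For each node $k$, form $X^{[k]}$ by keeping row $k$ of $X$ and resampling all other rows from their conditional laws, independently for different $k$. These arrays are independent of one another, and each has the law of $X$. With the classes of §A.3, define

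$$\chi_l(k)=\mathbb E\sup_{f\in\mathcal F_l}\big|f(k,X)-f(k,X^{[k]})\big|,\qquad \zeta_l(k)=\mathbb E\sup_{f\in\mathcal F_l}\big|Pf(k,X)-\mathbb EPf(k,X)\big|.$$

We have $\chi_0=0$, and (9) gives $\chi_l\le\chi_{l-1}+2\zeta_{l-1}$. In the average $Pf(k,X)$, replace each $f(j,X)$ by $f(j,X^{[j]})$ and apply (5). This gives

$$\zeta_l(k)\le(P\chi_l)(k)+2KB/\sqrt{d_k}.$$

Writing $d^{-1/2}$ for the vector $(d_k^{-1/2})_k$, we obtain $\chi_l\le(I+2P)\chi_{l-1}+4KB\,d^{-1/2}$. Every coefficient of the polynomial $\sum_{l<L}(1+2t)^l$ is at most $3^L$. Iterating and applying Jensen's inequality,

$$\chi_L(i)\le4KB\,3^L\sum_{l<L}(P^ld^{-1/2})_i\le4L\,3^LKB/\sqrt{h_i}.$$

Since $X_i$ is constant, $X^{[i]}$ is independent of $X$. By (10) and Jensen's inequality,

$$\mathbb E\Delta_i\le3^{L/2}\chi_L(i)\le\tau:=4L\cdot900^LB/\sqrt{h_i}.$$

Apply (3) with $\bar s_i=0$ and $\bar s_j=B$ for $j\ne i$. Part (a) gives $\sum_jQ_{ij}^2\bar s_j^2\le B^2L/h_i\le\tau^2$. Since $(\gamma-\tau)_+^2\ge\gamma^2/2-\tau^2$,

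$$\mathbb P(\mathrm{Err}_i^\circ(\gamma)\mid X_i)\le\exp\Big(\frac12-\frac{\gamma^2}{4\tau^2}\Big)\le2e^{-\rho h_i}.$$

For ATT, Theorem 4 and part (a) give $\tau\le\gamma/2$ once $h_i$ exceeds a threshold $h_0$ that depends only on the stated parameters. In that range, (3) gives the bound $\exp(-\gamma^2h_i/(8K_{\rm att}^2B^2L))$. For $h_i\le h_0$, we have $2e^{-\rho h_i}\ge1$ whenever $\rho\le(\log2)/h_0$. A sufficiently small $\rho$ covers both ranges.

Finally, $\psi(y)=ye^{-\rho/(2y)}$ is convex on $(0,\infty)$. Since $te^{-t/2}\le1$ for $t\ge0$, we have $2e^{-\rho h_i}\le(2/\rho)\psi(1/h_i)$. Jensen's inequality and $\sum_id_i(P^l)_{ik}=d_k$ give

$$\sum_id_i\,\psi(1/h_i)\le\sum_kd_k\,\psi(1/d_k)=\sum_ke^{-\rho d_k/2}.$$

This proves the second inequality in (4). ∎

## Appendix B: Limitations and Future Directions

**Margins.** As in [1], our upper bounds concern nodes with a positive expected margin. They do not show that training produces such a margin, or that a particular low-degree node has larger error than a particular high-degree node.

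**Constants.** We have not optimized the exponential dependence on depth. The bounds identify rates and are not numerically informative on standard benchmarks. For one fixed linear network, (1) can be smaller than our bound, since it uses the variance along known weight directions.

**Sharpness.** Theorem 5 concerns RW and uses an adversarial training rule. Gradient descent may lose less margin. With $n+2$ classes and fixed depth $L\ge3$, our results place the optimal exponent in $[\frac14,\frac14+\frac1{n+4}]$, and its exact value remains open.
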